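# Weak\* limits of unbounded nets of subgradients in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weak\* limits of subgradients of a proper lower semicontinuous convex function at nearby points, when the nets involved need not be bounded. In every Banach space, the norm×weak\* closure of the graph of a subdifferential is shown to be a union of graphs of subdifferentials. In separable infinite-dimensional spaces we prove a converse: for every nonempty norm×weak\* closed union $S$ of such graphs, there is a function $f$ for which the closure of $Gr(\partial f)$ equals $Gr(\partial f)\cup S$. The limits of nearby subgradients of $f$ are given by $S$ alone outside a subspace of countable dimension.

## 1 Introduction

The graph of a maximal monotone operator is stable under limits that are strong in the first variable and weak\* in the second, provided that the nets are bounded. Many results on monotone operators rest on this fact. Without boundedness, a limit may lie outside the graph.

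In 2003, Borwein, Fitzpatrick and Girgensohn [3] exhibited such a limit for a convex subdifferential in a separable Hilbert space. In 2012, Borwein and Yao [4] and Voisei [11] showed that this cannot happen when the domain of the operator has an interior point. Later, Hantoute and Nguyen [8] and Nguyen and Khanh [9] recovered the value of an operator from its nearby values in Hilbert spaces and in certain reflexive spaces. In 2024, Nguyen, Nguyen and Hien [10] treated operators $A$ of type (D) in Banach spaces with strictly convex duals. When $D(A)$ has more than one point, their formula reads
$$Ax=\operatorname{co}\overline{\Big\{\mathrm{bw}^*\text{-}\operatorname*{Lim\,sup}_{y\to x,\,y\ne x}Ay\Big\}}+N_{\overline{D(A)}}(x),\tag{1.1}$$
where $\mathrm{bw}^*$-Lim sup collects the weak\* limits of bounded nets. They also introduced the set $\mathrm{w}^*$-Lim sup of limits of arbitrary nets, and observed that with this set (1.1) becomes an inclusion which may be strict [10, Remark 3.1].

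These results give examples in which additional limits appear and conditions under which they do not. They leave a natural question, which we have not found in the literature: *what can the set of all weak\* limits be, and how can it depend on $x$?*

We answer this question for convex subdifferentials, which are of type (D) [7]. The answer has two parts. In any Banach space, each additional limit lies on the graph of another subdifferential, and that whole graph consists of limits. In a separable infinite-dimensional space, this property and closedness are the only restrictions, apart from what happens over a subspace of countable dimension. In particular, in such a space:

- the set of limits can be a prescribed weak\* closed set at every point outside such a subspace;
- the graph of a subdifferential can be norm×weak\* dense in $X\times X^*$;
- the set of points where (1.1) fails for unbounded nets can be any nonempty closed set.

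The first part uses a variant of Attouch's theorem on convergence of subdifferentials [1]; see also [2, 12]. Most of the work is in the second part, where prescribed limits have to be produced without producing any others.

Section 2 fixes the notation. In Section 3 we prove the structure result, Theorem 3.1. Section 4 contains its converse, Theorem 4.1, and the resulting characterization, Corollary 4.1.

## 2 Preliminaries

Let $X\neq\{0\}$ be a real Banach space with closed unit ball $\mathbb B$. For a subspace $T\subset X$ and $p\in X^*$, we write $T^\perp$ for the annihilator of $T$ and $\|p\|_T$ for the norm of the restriction of $p$ to $T$. The indicator function of a set $C$ is $\iota_C$, and $t^+=\max\{t,0\}$.

We denote by $\Gamma(X)$ the set of proper lower semicontinuous convex functions on $X$. For $f\in\Gamma(X)$, the symbols $\partial f$ and $\partial_\varepsilon f$ denote its subdifferential and $\varepsilon$-subdifferential. We use two standard rules. First, $\partial(g+h)=\partial g+\partial h$ if $g\in\Gamma(X)$ and $h$ is finite, convex and continuous. Second, the subdifferential of a maximum of finitely many continuous convex functions is the convex hull of the subdifferentials of the active ones.

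Let $\tau$ be the norm×weak\* topology on $X\times X^*$. For $S\subset X\times X^*$, put $Sx=\{x^*:(x,x^*)\in S\}$. Our main object is
$$\partial^{w}f(x):=\mathrm{w}^*\text{-}\operatorname*{Lim\,sup}_{y\to x,\,y\ne x}\partial f(y).$$
This is the set of all $x^*$ such that $(x,x^*)$ is the $\tau$-limit of a net $(x_i,x_i^*)\in Gr(\partial f)$ with $x_i\ne x$. The net need not be bounded.

**Definition 2.1.** A set $S\subset X\times X^*$ is a *union of subdifferentials* if for each $(x,x^*)\in S$ there is $g\in\Gamma(X)$ with $(x,x^*)\in Gr(\partial g)\subset S$.

For a function $h$ and $\delta>0$, put $m_\delta h(v)=\inf\{h(v'):\|v'-v\|<\delta\}$. A net $(h_i)$ *epi-converges* to $k$ if
$$k(v)=\sup_{\delta>0}\liminf_i m_\delta h_i(v)=\sup_{\delta>0}\limsup_i m_\delta h_i(v)\qquad\text{for all }v\in X.$$
Epi-convergence is preserved by adding a continuous affine function. A decreasing sequence epi-converges to the lower semicontinuous hull of its infimum.

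We need two classical theorems.

**Theorem 2.1** (Brøndsted and Rockafellar [5]). *Let $g\in\Gamma(X)$, $\alpha,\beta>0$ and $p\in\partial_{\alpha\beta}g(z)$. Then there is $(z',p')\in Gr(\partial g)$ with $\|z'-z\|\le\alpha$ and $\|p'-p\|\le\beta$.*

**Theorem 2.2** (Markushevich, see [6, Chapter 4]). *Let $E$ be a dense subspace of countably infinite dimension in $X$. Then $E$ is the linear span of a sequence admitting biorthogonal functionals in $X^*$ that separate the points of $X$.*

## 3 The closure of the graph of a subdifferential

In this section $X$ is an arbitrary Banach space. We first relate $\partial^w f$ to the $\tau$-closure of $Gr(\partial f)$, and then describe the structure of this closure. Part (i) of the first lemma is in the spirit of the boundary formulas of [8, 9].

**Lemma 3.1.** *Let $f\in\Gamma(X)$.*

*(i) Suppose that $x^*\in\partial f(x)$, $\nu\in X^*$, and $x^*+s\nu\notin\partial f(x)$ for all $s>0$. Then $(x,x^*)$ is a norm limit of points $(y,y^*)\in Gr(\partial f)$ with $y\ne x$.*

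*(ii) If $\operatorname{dom}f$ lies in a finite-dimensional subspace, then $Gr(\partial f)$ is $\tau$-closed. Otherwise, $Gr(\partial^w f)=\operatorname{cl}_\tau Gr(\partial f)$.*

*Proof.* (i) Put $k(y)=f(y)-f(x)-\langle x^*,y-x\rangle\ge0$ and let $\varepsilon>0$. There is $y$ with $k(y)<\varepsilon\langle\nu,y-x\rangle$. By convexity, we may assume that $0<\|y-x\|<\varepsilon$. Since $x^*\in\partial_{k(y)}f(y)$, Theorem 2.1 applies with $\alpha=\|y-x\|/2$ and $\beta=2\varepsilon\|\nu\|$, and gives the required points.

(ii) If $\operatorname{dom}f\subset T$ with $\dim T<\infty$, the subgradient inequality involves only restrictions to $T$. These converge in norm along a weak\* convergent net, so the graph is $\tau$-closed.

In the other case, since $\partial f(x)$ is weak\* closed, it suffices to prove $\partial f(x)\subset\partial^wf(x)$. Let $x^*\in\partial f(x)$ and let $T$ be finite-dimensional. Choose $z\in\operatorname{dom}f\setminus(x+T)$ and $\nu\in T^\perp$ with $\langle\nu,z-x\rangle>0$. There is a largest $s\ge0$ with $x^*+s\nu\in\partial f(x)$. Part (i) applies to this subgradient, which agrees with $x^*$ on $T$. As $T$ is arbitrary, $x^*\in\partial^wf(x)$. ∎

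The next lemma is a weak\* variant of Attouch's theorem; compare [1, 2, 12]. We prove it in the form that we need.

**Lemma 3.2.** *Let a net $(h_i)$ in $\Gamma(X)$ epi-converge to $k\in\Gamma(X)$. Let $(u,u^*)\in Gr(\partial k)$, let $T\subset X$ be a finite-dimensional subspace, and let $\varepsilon>0$. Then for all large $i$ there is $(v,v^*)\in Gr(\partial h_i)$ with*
$$\|v-u\|\le\varepsilon,\qquad \|v^*-u^*\|_T\le2\varepsilon .$$

*Proof.* We may assume that $u=0$, $u^*=0$ and $k\ge k(0)=0$. Choose $r\in(0,\varepsilon)$ such that $h_i\ge-1$ on $r\mathbb B$ for large $i$, and put $\eta=\varepsilon r/4$. The set $K=T\cap2r\mathbb B$ is compact and $k\ge0$ on $K$. A finite covering therefore gives $\delta>0$ such that $h_i\ge-\eta$ on $K+\delta\mathbb B$ for large $i$. Define
$$\varphi_i(v)=h_i(v)+\varepsilon\|v\|+\delta^{-1}\operatorname{dist}(v,T).$$

Let $\|v\|\le r$. If $\operatorname{dist}(v,T)\le\delta$, then $v\in K+\delta\mathbb B$. Otherwise the last term exceeds $1$. In both cases, for large $i$,
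$$\varphi_i(v)\ge\varepsilon\|v\|-\eta .$$
In particular, $\varphi_i\ge3\eta$ on the sphere of radius $r$. By epi-convergence at $0$, for large $i$ the function $\varphi_i$ takes a value less than $\eta$ inside this sphere. By convexity, $\varphi_i\ge3\eta$ outside $r\mathbb B$.

Thus $\varphi_i$ is bounded below and has a minimizing sequence in $r\mathbb B$. Theorem 2.1 gives $(v,w^*)\in Gr(\partial\varphi_i)$ with $\|v\|\le\varepsilon$ and $\|w^*\|\le\varepsilon$. By the sum rule, $w^*=v^*+a^*+b^*$ with $v^*\in\partial h_i(v)$, $\|a^*\|\le\varepsilon$ and $b^*\in T^\perp$. Hence $\|v^*\|_T\le2\varepsilon$. ∎

We can now prove the structure theorem.

**Theorem 3.1.** *In any Banach space, the $\tau$-closure of a union of subdifferentials is a union of subdifferentials. In particular, this holds for $\operatorname{cl}_\tau Gr(\partial f)$ for every $f\in\Gamma(X)$.*

*Proof.* Let $S$ be a union of subdifferentials, and let $(x_i,x_i^*)\in Gr(\partial f_i)\subset S$ be a net which $\tau$-converges to $(x,x^*)$. Put
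$$h_i(u)=f_i(x_i+u)-f_i(x_i)-\langle x_i^*,u\rangle ,$$
so that $h_i\ge h_i(0)=0$. By Tychonoff's theorem, after passing to a subnet, the limit
$$\mu_\delta(v)=\lim_i m_\delta h_i(v)\in[0,+\infty]$$
exists for all $v$ and $\delta$. Then $(h_i)$ epi-converges to $k=\sup_\delta\mu_\delta$.

Each $\mu_\delta$ is convex, so $k$ is convex. It is lower semicontinuous because $k(v')\ge\mu_\delta(v)$ whenever $\|v'-v\|<\delta$. Moreover, $k\ge k(0)=0$. Hence
$$g(y)=k(y-x)+\langle x^*,y\rangle$$
belongs to $\Gamma(X)$, and $x^*\in\partial g(x)$.

A point of $Gr(\partial g)$ has the form $(x+u,x^*+u^*)$ with $u^*\in\partial k(u)$. Given a finite-dimensional subspace $T$ and $\varepsilon>0$, take $i$ so large that $\|x_i-x\|\le\varepsilon$, $\|x_i^*-x^*\|_T\le\varepsilon$, and Lemma 3.2 provides a point $(v,v^*)$. Then $(x_i+v,x_i^*+v^*)\in Gr(\partial f_i)\subset S$, and
$$\|x_i+v-(x+u)\|\le2\varepsilon,\qquad\|x_i^*+v^*-(x^*+u^*)\|_T\le3\varepsilon .$$
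Therefore $Gr(\partial g)\subset\operatorname{cl}_\tau S$. ∎

**Corollary 3.1.** *Let $f\in\Gamma(X)$ and $x^*\in\partial^wf(x)\setminus\partial f(x)$. Then there is $g\in\Gamma(X)$ such that*
$$x^*\in\partial g(x)\qquad\text{and}\qquad\partial g(y)\subset\partial^wf(y)\quad\text{for all }y\in X.$$
*Moreover, $Gr(\partial^wf)\setminus Gr(\partial f)$ has no isolated point in the norm topology.*

*Proof.* The first statement follows from Lemma 3.1(ii) and Theorem 3.1. Fix $\nu\ne0$. Either $x^*+s\nu\in\partial g(x)$ for all small $s>0$, or Lemma 3.1(i) applies to $g$. So $(x,x^*)$ is not isolated in $Gr(\partial g)$. Since $Gr(\partial f)$ is norm closed, the second statement follows. ∎

**Remark 3.1.** Additional limits occur for familiar operators. On $X=L^2(0,1)$, let $f(u)=\frac14\int u^4$, so that $u^3\in\partial f(u)$ for bounded $u$. Given bounded $u,v$ and $t\in(0,1)$, put
$$A_n=\{s:ns-\lfloor ns\rfloor<t\},\qquad u_n=\big(u^3+t^{-1}(v-u^3)1_{A_n}\big)^{1/3}.$$
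Then $u_n^3\to v$ weakly, and $\|u_n-u\|\le c\,t^{1/6}$ with $c$ independent of $n$ and $t$. Thus $Gr(\partial f)$ is $\tau$-dense in $X\times X^*$. Here the functions $g$ of Corollary 3.1 can be taken linear. ◊

## 4 Subdifferentials with prescribed weak\* limits

In this section $X$ is separable and infinite-dimensional, and $S$ is a nonempty $\tau$-closed union of subdifferentials. We construct a function whose nearby subgradients have every point of $S$ as a limit, and no other limit outside its own graph. We first approximate $S$ by subdifferentials of Lipschitz functions, and then combine these functions into one.

The space $(X\times X^*,\tau)$ is a countable union of separable metrizable subspaces. Hence all its subsets are separable and Lindelöf. Choose a $\tau$-dense sequence $(y_N,y_N^*)_{N\ge1}$ in $S$ in which every term is repeated infinitely often. Write the complement of $S$ as a countable union of basic open sets, each of which tests the second variable against finitely many vectors. Let $E$ be a dense subspace of countable dimension containing these vectors and all the $y_N$. Then $S$ is closed in the metrizable topology
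$$\tau_E:=\text{norm}\times\sigma(X^*,E),$$
which is weaker than $\tau$.

Apply Theorem 2.2 to $E$, normalize the vectors, and relabel them as
$$u_n\quad(n\ge1),\qquad e_{n,i}\quad(n\ge1,\ 1\le i\le n).$$
Denote the biorthogonal functionals by $u_n^*$ and $e_{n,i}^*$. Put
$$F_N=\operatorname{span}\{u_n,e_{n,i}:n\le N\},\qquad q_N(y)=\Big(\sum_{i=1}^N\langle e^*_{N,i},y\rangle^2\Big)^{1/2}.$$
A sequence $(x_m,p_m)$ converges to $(x,p)$ in $\tau_E$ if and only if $x_m\to x$ and $\|p_m-p\|_{F_k}\to0$ for every $k$.

The usual Lipschitz regularizations of a varying family of functions can create limits far from their domains. In the next lemma we remove these limits by adding penalties.

**Lemma 4.1.** *There are Lipschitz convex functions $h_N:X\to\mathbb R$ with the following properties.*

*(i) $y_N^*\in\partial h_N(y)$ whenever $\|y-y_N\|\le1/N$.*

*(ii) If $N_m\to\infty$ and $(x_m,p_m)\in Gr(\partial h_{N_m})$ converges to $(x,p)$ in $\tau_E$, then $(x,p)\in S$.*

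*Proof.* Fix a dense sequence $(b_i)$ in $X$ and a countable base of open balls. List all pairs consisting of a positive integer and a ball of this base as $(r_j,U_j)_{j\ge1}$, with repetitions allowed, in such a way that $r_j\le j$. The objects defined below depend on $N$, which we omit from the notation.

*Regularization.* Choose $g\in\Gamma(X)$ with $(y_N,y_N^*)\in Gr(\partial g)\subset S$, and put
$$g_0(y)=g(y)-g(y_N)-\langle y_N^*,y-y_N\rangle\ge0 .$$
Let $C$ be the convex hull of a finite subset of $\operatorname{dom}g$ such that $y_N\in C$ and
$$\operatorname{dist}(b_i,C)\le\operatorname{dist}(b_i,\operatorname{dom}g)+1/N\qquad(i\le N).\tag{4.1}$$
Set $M=\max_Cg_0$, $R=\max_C\|\cdot\|$ and $\Lambda=N(1+M)(1+R)(1+\|y_N^*\|)$. Define
$$\varphi(y)=\inf_{z\in X}\big\{g_0(z)+\Lambda(\|y-z\|-1/N)^+\big\}.$$
This function is convex, nonnegative and $\Lambda$-Lipschitz. It vanishes on $y_N+N^{-1}\mathbb B$, and
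$$\operatorname{dist}(y,\operatorname{dom}g)-1/N\le\varphi(y)/\Lambda\le\operatorname{dist}(y,C)+1/N.\tag{4.2}$$

Let $v^*\in\partial\varphi(y)$, and choose $z$ attaining the infimum within $N^{-2}$. By (4.2), $\|y-z\|\le\operatorname{dist}(y,C)+3/N$. For every $w\in X$,
$$\langle v^*,w\rangle\le\varphi(y+w)-\varphi(y)\le g_0(z+w)-g_0(z)+N^{-2}.$$
Theorem 2.1 therefore gives $(z',p')\in Gr(\partial g)\subset S$ with
$$\|z'-y\|\le\operatorname{dist}(y,C)+4/N,\qquad\|p'-y_N^*-v^*\|\le1/N.\tag{4.3}$$

*Penalties.* Put
$$Z_r=C+F_r+r^{-1}\mathbb B,\qquad J=\{j\le N:\operatorname{dist}(U_j,Z_{r_j})>0\}.$$
For $j\in J$, in increasing order, we choose a unit vector $w_j\in F_{2j}$ and an affine function $a_j$ with linear part $\zeta_j\in F_{r_j}^\perp$ such that
$$\sup_{Z_{r_j}}a_j<0<\inf_{U_j}a_j,\qquad\langle\zeta_j,w_j\rangle>0,\qquad\langle\zeta_i,w_j\rangle=0\quad(i\in J,\ i<j).\tag{4.4}$$

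To see that this is possible, note that $\dim F_{2j}\ge\dim F_{r_j}+j$. Hence the earlier $\zeta_i$ all vanish at some unit vector $w_j\in F_{2j}\setminus F_{r_j}$. Separation gives $a_j$ satisfying the first condition, and its linear part necessarily annihilates $F_{r_j}$. Since $C$ and $U_j$ are bounded, this condition survives small perturbations of $\zeta_j$ within $F_{r_j}^\perp$. We can thus arrange that $\langle\zeta_j,w_j\rangle\ne0$, and change the sign of $w_j$ if needed.

Next choose $\lambda_j>0$, in decreasing order of $j\in J$, so that
$$\lambda_j\langle\zeta_j,w_j\rangle\ge N+\|y_N^*\|+\Lambda+\sum_{i\in J,\,i>j}\lambda_i\|\zeta_i\|.\tag{4.5}$$
Define
$$h_N=y_N^*+\varphi+\sum_{j\in J}\lambda_ja_j^+ .$$
The ball $y_N+N^{-1}\mathbb B$ lies in $Z_{r_j}$ for every $j\le N$. Thus $h_N-y_N^*$ is nonnegative and vanishes on this ball, which proves (i).

Now consider a sequence as in (ii), and write $N=N_m$. We have
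$$p_m=y_N^*+v_m^*+\sum_{j\in J}t_j\zeta_j,\qquad v_m^*\in\partial\varphi(x_m),\quad 0\le t_j\le\lambda_j.\tag{4.6}$$
Here $t_j=0$ if $a_j(x_m)<0$, and $t_j=\lambda_j$ if $a_j(x_m)>0$.

*Step 1: $\operatorname{dist}(x_m,Z_r)\to0$ for every $r$.* Otherwise, along a subsequence, some fixed ball of the base containing $x$ has positive distance from $Z_r$. So there is a fixed $j$ such that $j\in J$ and $x_m\in U_j$ for infinitely many $m$. For these $m$, (4.4)–(4.6) give
$$\|p_m\|_{F_{2j}}\ge\langle p_m,w_j\rangle\ge N_m .$$
This contradicts the convergence of $(p_m)$ on $F_{2j}$.

*Step 2: $\operatorname{dist}(x_m,C)\to0$.* Suppose, after passing to a subsequence, that $\operatorname{dist}(x_m,C)\ge t>0$. By (4.1) and $x_m\to x$, we have $\liminf_m\operatorname{dist}(x_m,\operatorname{dom}g)\ge t$. Fix an integer $r>2/t$. By Step 1 applied to $Z_{r+1}$, for large $m$ there is $v_m\in F_{r+1}$ with
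$$\operatorname{dist}(x_m-v_m,C)<1/r.$$
If $r_j\le r$, then $a_j^+(x_m-v_m)=0$. If $r_j>r$, then $a_j^+(x_m-v_m)=a_j^+(x_m)$. Hence the subgradient inequality and (4.2) give, for large $m$,
$$\langle p_m-y_N^*,v_m\rangle\ge\varphi(x_m)-\varphi(x_m-v_m)\ge\Lambda t/4 .$$
However, the left side is at most
$$\big(\|p_m\|_{F_{r+1}}+\|y_N^*\|\big)\big(\|x_m\|+R+1\big)=O(\Lambda/N),$$
a contradiction.

*Step 3: conclusion.* Fix $r$. By Step 2, for large $m$ we have $a_j(x_m)<0$ for all $j\in J$ with $r_j\le r$. The other $\zeta_j$ vanish on $F_r$, so $p_m=y_N^*+v_m^*$ on $F_r$. Applying (4.3) at $(x_m,v_m^*)$, we obtain a sequence in $S$ that converges to $(x,p)$ in $\tau_E$. Thus $(x,p)\in S$. ∎

We now define Lipschitz convex functions $0=f_0\le f_1\le f_2\le\cdots$. As $q_N$ increases, the function $f_N$ will pass from $f_{N-1}$ to $h_N$. A direct passage would create convex combinations of their subgradients, which could converge to points outside $S$. We prevent this by making one fixed coordinate of the subgradients large during the exchange.

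Suppose that $f_{N-1}$ is defined. Let $L_N$ be a common Lipschitz constant of $f_{N-1}$ and $h_N$, and put $s_N=N(L_N+N)$. Consider the functions
$$\begin{aligned}\psi_0&=f_{N-1},&\psi_i&=f_{N-1}+4s_Nu^*_{N+1-i}&&(1\le i\le N),\\ \psi_{2N+1}&=h_N,&\psi_{N+i}&=h_N+4s_Nu_i^*&&(1\le i\le N).\end{aligned}$$
Choose $R_N>\max_{i,l}\sup_{N\mathbb B}|\psi_i-\psi_l|$, put $\theta_N=(2N+1)N^2q_N$, and define
$$f_N=s_N\big(|u_N^*|+q_N\big)+\max_{0\le i\le2N+1}\big\{\psi_i+R_N(2i\theta_N-i^2)\big\}.\tag{4.7}$$
This function is convex and Lipschitz, and the term $i=0$ shows that $f_N\ge f_{N-1}$.

**Lemma 4.2.** *Let $\|y\|\le N$ and $p\in\partial f_N(y)$.*

*(i) The maximum in (4.7) is attained at one index or at two consecutive indices. If $\theta_N(y)=l\in\{0,\dots,2N+1\}$, it is attained only at $l$.*

*(ii) Suppose that $1\le k<N$ and $\langle p,u_j\rangle<N$ for $j\le k+1$. Then there is $p'\in\partial f_{N-1}(y)\cup\partial h_N(y)$ such that $p'=p$ on $F_k$ and $\langle p',u_j\rangle\le\langle p,u_j\rangle$ for all $j<N$.*

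*(iii) If $\|p\|_{F_N}<N$, then $q_N(y)=0$ and $\langle u_N^*,y\rangle=0$.*

*Proof.* (i) Let $c_i$ be the value at $y$ of the $i$th term of the maximum. By the choice of $R_N$, we have $c_{i+1}-2c_i+c_{i-1}<0$, which gives the first claim. If $\theta_N(y)=l$ and $i\ne l$, then
$$c_l-c_i=\psi_l(y)-\psi_i(y)+R_N(l-i)^2>0.$$

For the other parts, (i) and the subdifferential rules give
$$p=p'+4s_N\ell+au_N^*+\sigma\xi,\tag{4.8}$$
with the following properties:

- $\ell$ lies on the polygonal line with successive vertices $0,u_N^*,u_{N-1}^*,\dots,u_1^*$;
- $\|p'\|\le L_N$, and $p'\in\partial f_{N-1}(y)\cup\partial h_N(y)$ unless $\ell=u_1^*$;
- $|a|\le s_N$, with equality if $\langle u_N^*,y\rangle\ne0$;
- $\sigma\ge s_N$ and $\xi\in\partial q_N(y)\subset\operatorname{span}\{e^*_{N,1},\dots,e^*_{N,N}\}$.

(ii) If $\langle\ell,u_j\rangle\ge1/2$, then (4.8) gives $\langle p,u_j\rangle\ge s_N-L_N\ge N$. Hence $\langle\ell,u_j\rangle<1/2$ for $j\le k+1$. It follows that $\ell$ lies on none of the segments $[u_{j+1}^*,u_j^*]$ with $j\le k$. So $\ell$ is a nonnegative combination of $u_{k+1}^*,\dots,u_N^*$, and the functional $p'$ in (4.8) has the stated properties.

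(iii) Suppose that $q_N(y)>0$. Then $\xi=\sum_i\alpha_ie_{N,i}^*$ with $\sum_i\alpha_i^2=1$. The vector $v=\sum_i\alpha_ie_{N,i}\in F_N$ satisfies $\|v\|\le N$, and
$$\langle p,v\rangle\ge s_N-NL_N=N^2\ge N\|v\|,$$
contrary to the assumption. Thus $q_N(y)=0$, and $\ell=0$ by (i). If $\langle u_N^*,y\rangle\ne0$, then $|\langle p,u_N\rangle|\ge s_N-L_N\ge N$, which is also excluded. ∎

The following representation is the main result of this section.

**Theorem 4.1.** *Let $X$ be a separable infinite-dimensional Banach space, and let $S\subset X\times X^*$ be a nonempty $\tau$-closed union of subdifferentials. Then there exist $f\in\Gamma(X)$ and a dense subspace $E\subset\operatorname{dom}f$ of countable dimension such that*
$$\partial^wf(x)=\partial f(x)\cup Sx\qquad\text{for all }x\in X,\tag{4.9}$$
$$\partial^wf(x)=Sx\qquad\text{for all }x\in X\setminus E.\tag{4.10}$$

*Proof.* Let $E$ and $(f_N)$ be as above, and put $D_N=F_N\cap N\mathbb B$. By Lemma 4.2(i), $f_n=f_N$ on $D_N$ for $n\ge N$. Thus the functions $k_N=f_N+\iota_{D_N}$ decrease, and their infimum is $\sup_nf_n+\iota_E$. Let $f$ be the lower semicontinuous hull of this infimum. Then $f\in\Gamma(X)$, the sequence $(k_N)$ epi-converges to $f$, and
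$$f\ge f_N\ \text{ on }X,\qquad f=f_N\ \text{ on }D_N.\tag{4.11}$$
In particular, $E\subset\operatorname{dom}f$, and $f$ is the lower semicontinuous hull of $f+\iota_E$.

Let $\mathcal L$ be the set of $\tau_E$-limits of sequences $(x_m,p_m)\in Gr(\partial f_{N_m})$ with $N_m\to\infty$. As an upper limit of sets in a metrizable space, $\mathcal L$ is $\tau_E$-closed, and hence $\tau$-closed.

*Step 1: $S\subset\operatorname{cl}_\tau Gr(\partial f)$.* Let $(y,y^*)$ be a term of the chosen dense sequence, and let $T\subset X$ be a finite-dimensional subspace. There are arbitrarily large $N$ such that
$$(y_N,y_N^*)=(y,y^*),\qquad y\in D_{N-1},\qquad N>\dim T.$$
For such $N$, choose $\alpha\in\mathbb R^N$ with $\sum_i\alpha_i^2=1$ so that $\xi=\sum_i\alpha_ie_{N,i}^*$ vanishes on $T$. Put
$$z=y+N^{-2}\sum_i\alpha_ie_{N,i}.$$
Then $z\in D_N$, $\|z-y\|\le1/N$, $\langle u_N^*,z\rangle=0$, $\theta_N(z)=2N+1$ and $\xi\in\partial q_N(z)$. Lemmas 4.1(i) and 4.2(i) show that $y^*+\sigma\xi\in\partial f_N(z)$ for some $\sigma>0$. By (4.11), this functional belongs to $\partial f(z)$, and it agrees with $y^*$ on $T$. Hence $(y,y^*)\in\operatorname{cl}_\tau Gr(\partial f)$, and the inclusion follows by density.

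*Step 2: $\operatorname{cl}_\tau Gr(\partial f)\subset\mathcal L$.* By Lemma 3.2, every point of $Gr(\partial f)$ is the $\tau_E$-limit of a sequence $(x_m,v_m^*)\in Gr(\partial k_{N_m})$ with $N_m\to\infty$. For large $m$ we have $\|x_m\|<N_m$, so
$$\partial k_{N_m}(x_m)=\partial f_{N_m}(x_m)+F_{N_m}^\perp .$$
Removing the component in $F_{N_m}^\perp$ does not change the $\tau_E$-limit. Thus $Gr(\partial f)\subset\mathcal L$, and the claim follows because $\mathcal L$ is $\tau$-closed.

*Step 3: if $(x,p)\in\mathcal L\setminus S$, then $x\in E$ and $p\in\partial f(x)$.* Let $(x_m,p_m)\in Gr(\partial f_{N_m})$ converge to $(x,p)$ in $\tau_E$, with $N_m\to\infty$. Fix an integer $n_0$ larger than $\|p\|$ and $\sup_m\|x_m\|$.

Let $k\ge n_0$. For large $m$ we have $N_m>k$ and $\|p_m\|_{F_{k+1}}<n_0$. Apply Lemma 4.2(ii) successively with $N=N_m,N_m-1,\dots,k+1$, stopping if a subgradient of $h_N$ is obtained. The hypothesis holds at each stage, because the values at $u_1,\dots,u_{k+1}$ have not increased at the earlier stages. We obtain a functional $p_{m,k}$, equal to $p_m$ on $F_k$, such that
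$$p_{m,k}\in\partial f_k(x_m)\qquad\text{or}\qquad p_{m,k}\in\partial h_N(x_m)\ \text{ for some }N>k.\tag{4.12}$$

Suppose that, for infinitely many $k$, the second alternative occurs for infinitely many $m$. For each such $k$, choose one such index $m_k\ge k$. Then $(x_{m_k},p_{m_k,k})\to(x,p)$ in $\tau_E$, and Lemma 4.1(ii) gives $(x,p)\in S$, a contradiction.

Hence, for each large $k$, the first alternative in (4.12) holds for all large $m$. Since $\|p_{m,k}\|_{F_k}<k$, Lemma 4.2(iii) gives $q_k(x_m)=\langle u_k^*,x_m\rangle=0$. Letting $m\to\infty$, we see that only finitely many of the biorthogonal functionals are nonzero at $x$. As they separate points, $x\in E$.

Now let $z\in E$, and take $k$ so large that also $x,z\in D_k$. For large $m$,
$$f_k(z)\ge f_k(x_m)+\langle p_m,z-x\rangle+\langle p_{m,k},x-x_m\rangle .$$
The norms of the $p_{m,k}$ are bounded by the Lipschitz constant of $f_k$. Letting $m\to\infty$ and using (4.11), we get
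$$f(z)\ge f(x)+\langle p,z-x\rangle .$$
Since $f$ is the lower semicontinuous hull of $f+\iota_E$, this inequality extends to all $z\in X$. So $p\in\partial f(x)$.

The three steps show that $\operatorname{cl}_\tau Gr(\partial f)=Gr(\partial f)\cup S$, and that this set coincides with $S$ over $X\setminus E$. Lemma 3.1(ii) gives (4.9) and (4.10). ∎

Theorems 3.1 and 4.1 together answer the question posed in the introduction.

**Corollary 4.1.** *Let $X$ be a separable infinite-dimensional Banach space and let $\Phi:X\rightrightarrows X^*$. The following are equivalent.*

*(i) There is $f\in\Gamma(X)$ such that $\Phi x=\partial^wf(x)$ for all $x$ outside some subspace of at most countable dimension.*

*(ii) There is a $\tau$-closed union of subdifferentials $S$ such that $\Phi x=Sx$ for all $x$ outside some subspace of at most countable dimension.*

*Proof.* Given (i), take $S=\operatorname{cl}_\tau Gr(\partial f)$ and use Theorem 3.1 and Lemma 3.1(ii). If $\operatorname{dom}f$ lies in a finite-dimensional subspace, both $Sx$ and $\partial^wf(x)$ are empty outside that subspace. Given (ii), apply Theorem 4.1, after replacing $S$ by $\{0\}\times X^*$ if $S$ is empty. ∎

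**Corollary 4.2.** *Let $X$ be a separable infinite-dimensional Banach space.*

*(i) For every weak\* closed set $K\subset X^*$, there is $f\in\Gamma(X)$ such that $\partial^wf(x)=K$ for all $x$ outside a subspace of at most countable dimension.*

*(ii) For every nonempty closed set $\Omega\subset X$, there is $f\in\Gamma(X)$ with dense domain such that*
$$\partial^wf(x)=X^*\quad(x\in\Omega),\qquad\partial^wf(x)=\partial f(x)\quad(x\notin\Omega).$$
*For $A=\partial f$, formula (1.1) with $\mathrm w^*$-Lim sup in place of $\mathrm{bw}^*$-Lim sup fails exactly on $\Omega$. When $\Omega=X$, the graph of $\partial f$ is $\tau$-dense in $X\times X^*$.*

*Proof.* (i) The set $X\times K$ is $\tau$-closed and is the union of the graphs of the subdifferentials of the linear functions in $K$. Apply Corollary 4.1.

(ii) Apply Theorem 4.1 to
$$S=\Omega\times X^*=\bigcup_{z\in\Omega}Gr(\partial\iota_{\{z\}}).$$
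Since $\operatorname{dom}f$ is dense, so is $D(\partial f)$, by Theorem 2.1. The normal cone in (1.1) is therefore $\{0\}$, and each $\partial f(x)$ is a closed convex set different from $X^*$. The claims follow from (4.9). ∎

**Remark 4.1.** The exceptional subspace in (4.10) cannot be omitted. Let $p\ne0$, and suppose that $\partial^wf(x)=\{0,p\}$ for every $x$. By Lemma 3.1(ii), the range of $\partial f$ is bounded, so its graph is $\tau$-closed. This graph would then equal $X\times\{0,p\}$, which is not monotone.

Theorem 3.1 uses the convex functions themselves, and Theorem 4.1 uses separability. We make no claim for general maximal monotone operators in the former, or for nonseparable spaces in the latter. ◊
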